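\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmA}{Theorem A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\vp}{\varphi}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lto}{\rightsquigarrow}
\DeclareMathOperator{\curl}{curl}

\title{\textbf{Uniform global null control of the Leray-$\alpha$ model\\ with one scalar control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Leray-$\alpha$ model with no-slip conditions in a smooth bounded domain of dimension two or three. The control is a single scalar function: the force has a prescribed direction and acts in an arbitrary nonempty open set. We prove that, for every $\alpha>0$, the system is globally null controllable and approximately controllable in any time $T>0$. If $\|y_0\|_{L^2}\le R(1+\alpha^2)$, there is a null control bounded by $C(1+\alpha)\|y_0\|_{L^2}^{1/2}$, where $C$ depends on $R$ and $T$ but not on $\alpha$. In a three-dimensional ball, the dependence on both $\alpha$ and $\|y_0\|_{L^2}$ is optimal. For sufficiently small data, one can take $C=e^{C_0(1+1/T)}$. The uniformity of the bound as $\alpha\to0^+$ for large data, and only this, relies on a recent theorem of Liao, L\"u, Wang and Zhang for the Navier-Stokes system.
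\end{abstract}

\section{Introduction. The main results}

Throughout the paper, $\Om$ is a bounded connected open subset of $\R^N$, with $N=2$ or $3$, and its boundary $\Gamma$ is of class $C^\infty$. We fix a nonempty open set $\om\subset\Om$, a unit vector $e\in\R^N$ and a time $T>0$, and we write $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$.

An incompressible viscous fluid driven by a force parallel to $e$ and supported in $\om$ is described by the Navier-Stokes system
\begin{equation}\label{NS}
\left\{\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=v1_\om\,e,\quad \nabla\cdot y=0&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Om.
\end{array}\right.
\end{equation}
The Leray-$\alpha$ model \cite{Leray,CHOT} replaces the transporting velocity by a filtered one:
\begin{equation}\label{LA}
\left\{\begin{array}{ll}
y_t-\Delta y+(z\cdot\nabla)y+\nabla p=v1_\om\,e&\text{in }Q,\\
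z-\alpha^2\Delta z+\nabla\pi=y&\text{in }Q,\\
\nabla\cdot y=\nabla\cdot z=0&\text{in }Q,\\
y=z=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Om.
\end{array}\right.
\end{equation}
In both systems the control $v=v(x,t)$ is \emph{real-valued}.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Om)$, and $\|\cdot\|_\infty$ for the supremum norm. If $O$ is open, $\cV(O)$ is the space of divergence-free fields in $C_c^\infty(O)^N$. The closures of $\cV(\Om)$ in $L^2$ and $H^1$ are $H$ and $V$. For $y_0\in H$ and $v\in L^2(\om\times(0,T))$, system \eqref{LA} has a unique weak solution, and $y\in C^0([0,T];H)$. We study the following problem:
\begin{quote}\it
Given $y_0\in H$, find a scalar control $v$ such that the solution to \eqref{LA} satisfies
\begin{equation}\label{null}
y(T)=0\quad\text{in }\Om,
\end{equation}
and determine how the size of $v$ depends on $\alpha$ and $y_0$.
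\end{quote}

Araruna, Fern\'andez-Cara and Souza \cite{AFS} proved that, if the force has $N$ free components and $\|y_0\|$ is small, \eqref{null} can be achieved with controls bounded independently of $\alpha$. They only need $\Gamma$ to be of class $C^2$. They left open the case of large data and the case of ``$N-1$ or even less'' scalar controls; see \cite[Sections 5.3 and 5.6]{AFS}. For the one-dimensional Burgers-$\alpha$ system, uniform global results are given in \cite{ArFS}.

For the Navier-Stokes equations, local results with $N$ and $N-1$ scalar controls can be found in \cite{FGIP} and \cite{CG}. The Stokes system is null controllable at cost $e^{C/T}$ in both cases; see \cite{CSL,CFS}. With a single control in dimension three, it may fail to be approximately controllable \cite{LZ}. Coron and Lissy \cite{CoLi} showed that the nonlinear term nevertheless gives local null controllability for \eqref{NS}.

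Global results were obtained under Navier slip conditions in \cite{Coron,CMS}. Very recently, the global controllability of the no-slip system \eqref{NS} was established by Liao, L\"u, Wang and Zhang \cite{LLWZ} and by Huang, Liu and Zhuo \cite{HLZ}; see also \cite{HLZZ}. Those proofs use velocities that are gradients outside $\om$, for which $(y\cdot\nabla)y$ is again a gradient. For $(z\cdot\nabla)y$ this is no longer true, and a perturbation argument only reaches values of $\alpha$ that are small in terms of the data.

Our main result removes the smallness assumption of \cite[Theorem 1]{AFS} and reduces the number of controls from $N$ to one, for all $\alpha>0$.

\begin{thm}\label{T-global}
For any $T,R>0$ there exists $C=C(\Om,\om,e,T,R)$ with the following property. For every $\alpha>0$ and every $y_0\in H$ with $\|y_0\|\le R(1+\alpha^2)$, there is a scalar control $v_\alpha\in L^\infty(\om\times(0,T))$ such that the solution to \eqref{LA} satisfies \eqref{null} and
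\begin{equation}\label{cost}
\|v_\alpha\|_\infty\le C\,(1+\alpha)\,\|y_0\|^{1/2}.
\end{equation}
\end{thm}

For small data, the dependence on $T$ is explicit.

\begin{thm}\label{T-local}
There exists $C_0=C_0(\Om,\om,e)$ such that, for all $T>0$ and $R=e^{-C_0(1+1/T)}$, Theorem~\ref{T-global} holds with $C=e^{C_0(1+1/T)}$.
\end{thm}

In general, neither the exponent $1/2$ nor the factor $1+\alpha$ can be improved.

\begin{thm}\label{T-sharp}
Let $N=3$, let $\Om$ be a ball and let $T>0$. There exist $\vp\in H$ with $\|\vp\|=1$ and $c>0$ such that the following holds, even if $\om=\Om$. If $\alpha>0$ and $y_0=\delta\vp$ with $0<\delta\le c(1+\alpha^2)$, then any scalar control leading to \eqref{null} satisfies
\[
\|v\|_{L^2(\om\times(0,T))}\ge c\,(1+\alpha)\,\|y_0\|^{1/2}.
\]
\end{thm}

The linearized system cannot be used to prove Theorems \ref{T-global} and \ref{T-local}. The proofs have two main ingredients.
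\begin{itemize}
\item Short pulses supported in $\om$ produce, through the convective term, any force of the form $\Delta\theta$ with $\theta$ a vector field supported in a small ball. This follows from explicit identities which do not degenerate as $\alpha\to0$ or $\alpha\to\infty$. A spectral inequality shows that such forces suffice to cancel the low frequencies.
\item For large data we take advantage of the filter. If $y$ is supported in $\om$, then $z$ is analytic outside $\om$, it vanishes on $\Gamma$, and it can be made transverse to a given direction at a given point. Thus we can transport the fluid everywhere with no boundary layer construction, and conclude by Holmgren's theorem.
\end{itemize}

Several of the tools are borrowed. Axisymmetric reference flows and the algebraic elimination of controls come from \cite{CoLi}, the iteration in frequency from \cite{LR}, and the use of a large reference flow is Coron's return method \cite{Coron}. Generating new directions by large short controls goes back to \cite{AS}; see also \cite{GHM}. For \eqref{NS}, iterated quadratic corrections appear in \cite{LLWZ,HLZZ}, and the special role of the torque about $e$ was identified in \cite{LLWZ,HLZ}.

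We also obtain approximate controllability, and the convergence of the controls for data of any size.

\begin{thm}\label{T-approx}
For any $\alpha,T,\eps>0$ and $y_0,y_1\in H$, there is a scalar control $v\in L^\infty(\om\times(0,T))$ such that the solution to \eqref{LA} satisfies $\|y(T)-y_1\|<\eps$.
\end{thm}

\begin{thm}\label{T-conv}
Let $y_0\in H$. For $0<\alpha\le1$, let $v_\alpha$ be given by Theorem~\ref{T-global} with a fixed $R\ge\|y_0\|$, and let $(y_\alpha,z_\alpha)$ be the corresponding state. Along a sequence $\alpha\to0^+$, $v_\alpha\to v$ weakly-$*$ in $L^\infty(\om\times(0,T))$ and $y_\alpha,z_\alpha\to y$ strongly in $L^2(Q)^N$, where $y$ is a weak solution to \eqref{NS} satisfying \eqref{null}.
\end{thm}

We use one result from \cite{LLWZ}, which is a preprint; it is stated as Theorem A in Section~\ref{S-end}. It is needed only to keep the constant in \eqref{cost} bounded as $\alpha\to0^+$ for large data, and hence for Theorem~\ref{T-conv}. Theorems \ref{T-local}, \ref{T-sharp} and \ref{T-approx} do not depend on it. Neither does Theorem~\ref{T-global} in any range $\alpha\ge\alpha_0>0$.

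Section~\ref{S2} contains the functional setting and the spectral inequality. Theorems \ref{T-local} and \ref{T-sharp} are proved in Section~\ref{S3}, and Theorems \ref{T-global}, \ref{T-approx} and \ref{T-conv} in Section~\ref{S4}. Section~\ref{S5} lists some open questions.

\section{Preliminaries}\label{S2}

We choose coordinates such that $e=e_N$ and $0\in\om$. We write $x=(x',x_N)$ and use $\nabla'$ and $\Delta'$ for the operators in $x'$. We fix $r_0>0$ such that the ball $D=B(0,r_0)$ has its closure in $\om$, and we set $D_0=B(0,r_0/4)$.

\subsection{The Stokes operator}

Let $P$ be the orthogonal projector of $L^2(\Om)^N$ onto $H$, and let $A=-P\Delta$ with domain $D(A)=V\cap H^2(\Om)^N$. Let $0<\lambda_1\le\lambda_2\le\dots$ be its eigenvalues and $\vp_j$ the corresponding orthonormal eigenfunctions. For $\mu\ge1$, let $H_\mu$ be the span of the $\vp_j$ with $\lambda_j\le\mu^2$, and let $\Pi_\mu$ be the orthogonal projector onto $H_\mu$. The regularity theory of the Stokes problem \cite{Temam} gives $\|\vp\|_{H^{k+2}}\le C_k\|A\vp\|_{H^k}$, and therefore
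\begin{equation}\label{bern}
\|\vp\|_{H^k}\le C_k\,\mu^k\|\vp\|\qquad\forall\vp\in H_\mu .
\end{equation}
We set $B(g,w)=P((g\cdot\nabla)w)$. As an element of $V'$, it is given by $\langle B(g,w),\vp\rangle=-((g\cdot\nabla)\vp,w)$.

\subsection{Normalization and well-posedness}

For $\ka\in[0,1]$, set
\[
L=(1-\ka)-\ka\Delta,\qquad K=K_\ka=\big((1-\ka)+\ka A\big)^{-1}.
\]
The operators $K_\ka$ are self-adjoint on $H$, have norm at most $\max(1,1/\lambda_1)$, and are strongly continuous in $\ka$. Moreover, $KLZ=Z$ for $Z\in\cV(\Om)$. The substitution
\begin{equation}\label{scal}
\ka=\frac{\alpha^2}{1+\alpha^2},\qquad u=\frac{y}{1+\alpha^2},\qquad v\ \text{replaced by}\ \frac{v}{1+\alpha^2}
\end{equation}
gives $z=Ku$ and turns \eqref{LA} into
\begin{equation}\label{U}
u_t+Au+B(Ku,u)=f,\qquad u(0)=u_0,
\end{equation}
with $f=P(v1_\om e)$. In these variables, Theorem~\ref{T-global} follows from the bound $\|v\|_\infty\le C\|u_0\|^{1/2}$ for $\|u_0\|\le R$, with $C$ independent of $\ka\in(0,1]$. The value $\ka=0$ corresponds to \eqref{NS}, and $\ka=1$ to the limit $\alpha=\infty$.

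\begin{propo}\label{P-wp}
Let $\ka\in(0,1]$, $u_0\in H$ and $f\in L^2(0,T;H)$. Then \eqref{U} has a unique solution $u\in L^2(0,T;V)\cap H^1(0,T;V')$. It satisfies the energy identity, and hence $\|u(t)\|\le\|u_0\|+\int_0^t\|f\|$. Moreover:
\begin{itemize}
\item[a)] If $\tilde u$ is a solution with data $(\tilde u_0,\tilde f)$ and $\|\tilde u(t)\|\le\rho$ for all $t$, then
\[
\|u(t)-\tilde u(t)\|\le e^{C_\ka\rho^2t}\Big(\|u_0-\tilde u_0\|+\int_0^t\|f-\tilde f\|\Big).
\]
\item[b)] Let $S(t)u_0$ be the solution with $f=0$. If $u_{0,n}\rightharpoonup u_0$ weakly in $H$, then $S(t)u_{0,n}\to S(t)u_0$ strongly for every $t>0$.
\item[c)] If $u_0\in V$, then $u\in L^2(0,T;D(A))\subset L^2(0,T;L^\infty(\Om)^N)$.
\end{itemize}
\end{propo}

\begin{proof}
Existence and uniqueness are proved in \cite[Proposition 1]{AFS}. That proof covers $\ka=1$ too, since it only needs $K$ to be bounded from $H$ into $D(A)\subset L^\infty(\Om)^N$. This property also gives
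\begin{equation}\label{Bk}
\|B(Ku,w)\|_{V'}\le C_\ka\|u\|\,\|w\|.
\end{equation}
The difference $r=u-\tilde u$ solves $r_t+Ar+B(Ku,r)+B(Kr,\tilde u)=f-\tilde f$. Testing with $r$ and using \eqref{Bk}, we get a).

In b), the solutions are bounded in $L^2(0,T;V)\cap H^1(0,T;V')$. By the Aubin-Lions lemma and uniqueness, they converge to $S(\cdot)u_0$ in $L^2(0,T;H)$. So every subsequence has a further subsequence converging at almost every time and, by a), at every positive time.

Finally, $(Ku\cdot\nabla)u\in L^2(Q)^N$, and c) follows from the regularity of the Stokes system.
\end{proof}

\subsection{A Carleman inequality and a spectral estimate}

The following is a variant of the spectral inequality of Chaves-Silva and Lebeau \cite{CSL}, in which $\Delta\vp$ is observed instead of $\vp$. As in \cite{CoGu}, we remove the pressure by taking the Laplacian, at the price of losing the boundary conditions.

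\begin{propo}\label{P-spec}
Let $D_1$ be a ball with closure in $\Om$. There exists $C$ such that
\[
\|\vp\|\le e^{C\mu}\|\Delta\vp\|_{L^2(D_1)}\qquad\forall\mu\ge1,\ \forall\vp\in H_\mu.
\]
\end{propo}

\begin{proof}
Take concentric balls $D_3\Subset D_2\Subset D_1$. By \cite[Lemma 1.1]{FI}, there is $\eta\in C^\infty(\overline\Om)$ with $0<\eta\le1$ in $\Om$, $\eta=0$ on $\Gamma$ and $\nabla\eta\ne0$ in $\overline\Om\setminus D_3$. Set
\[
\cO=(-3,3)\times(\Om\setminus\overline{D_3}),\qquad\beta(s,x)=\eta(x)-s^2,\qquad\Phi=e^{\lambda\beta}.
\]

\emph{Step 1.} In this step, derivatives and norms refer to the variables $(s,x)\in\cO$. We show that, for a fixed large $\lambda$ and all large $\tau$,
\begin{equation}\label{carl}
\tau^2\int_\cO e^{2\tau\Phi}\eta^{-2}|g|^2\le C\int_\cO e^{2\tau\Phi}|\Delta_{s,x}g|^2\qquad\forall g\in C_c^\infty(\cO).
\end{equation}
With $w=e^{\tau\Phi}g$, we have $e^{\tau\Phi}\Delta g=P_1w+P_2w$, where $P_1=\Delta+\tau^2|\nabla\Phi|^2$ and $P_2=-2\tau\nabla\Phi\cdot\nabla-\tau\Delta\Phi$. Integration by parts gives
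\[
2(P_1w,P_2w)=\int_\cO\Big(4\tau\Phi''(\nabla w,\nabla w)+4\tau^3\Phi''(\nabla\Phi,\nabla\Phi)w^2-\tau(\Delta^2\Phi)w^2\Big).
\]
Let $M=\sup|\beta''|$ and $\rho=M\lambda\Phi$. From $\|P_1w+2\tau\rho w\|^2\ge0$ we get
\[
\|P_1w\|^2\ge\int_\cO\big(4\tau\rho|\nabla w|^2-4\tau^3\rho|\nabla\Phi|^2w^2\big)-C\tau^2\|w\|^2.
\]
Now $\Phi''+\rho I\ge0$, and
\[
\Phi''(\nabla\Phi,\nabla\Phi)-\rho|\nabla\Phi|^2\ge\lambda^3\Phi^3|\nabla\beta|^2\big(\lambda|\nabla\beta|^2-2M\big)>0\quad\text{in }\overline\cO
\]
if $\lambda$ is large. Adding up, we find $\|P_2w\|^2+\tau^3\|w\|^2\le C\|e^{\tau\Phi}\Delta g\|^2$ for large $\tau$. Thus the right-hand side of \eqref{carl} controls $\tau^2(\|\nabla\beta\cdot\nabla w\|^2+\|w\|^2)$. On the other hand, $\nabla\cdot(\nabla\beta/\eta)=\Delta\beta/\eta-|\nabla\eta|^2/\eta^2$, whence
\[
\int_\cO|\nabla\eta|^2\frac{w^2}{\eta^2}=\int_\cO\big(w\Delta\beta+2\nabla\beta\cdot\nabla w\big)\frac w\eta .
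\]
Therefore $\|w/\eta\|\le C(\|\nabla\beta\cdot\nabla w\|+\|w\|)$, and \eqref{carl} follows.

\emph{Step 2.} For $\vp\in H_\mu$, we have $\|\Delta\vp\|\ge\|A\vp\|\ge\lambda_1\|\vp\|$ and
\begin{equation}\label{nc1}
\|\Delta\vp\|_{H^1}\le C\|A\vp\|_{H^1}\le C\mu\|A\vp\|\le C\mu\|\Delta\vp\|.
\end{equation}
The trace inequality on the level sets of $\eta$ gives $\int_{\{\eta<d\}}|g|^2\le Cd\,\|g\|\,\|g\|_{H^1}$ for small $d$. Hence we can fix $\eps\in(0,1)$, independent of $\mu$, such that $\eta>\eps$ in $\overline{D_2}$ and
\begin{equation}\label{nc2}
\int_{\{\eta<d\}}|\Delta\vp|^2\le\frac12\|\Delta\vp\|^2\qquad\forall\vp\in H_\mu,\quad\text{where }d=\eps/\mu .
\end{equation}

\emph{Step 3.} Let $\vp\in H_\mu$ and $U(s)=\Delta\big(A^{-1/2}\sinh(sA^{1/2})\vp\big)$. The pressure associated with $\vp_j$ is harmonic, so $-\Delta(\Delta\vp_j)=\lambda_j\Delta\vp_j$. Consequently $U$ is harmonic in $\R\times\Om$. Also,
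\[
U(0)=0,\quad U_s(0)=\Delta\vp,\quad\|U(s)\|\ge\lambda_1|s|\,\|\vp\|,\quad\|U\|_{H^1((-4,4)\times\Om)}\le e^{C\mu}\|\vp\|,
\]
and each $U(s)$ satisfies the bounds for $\Delta\vp$ in \eqref{nc1} and \eqref{nc2}.

We apply \eqref{carl} with $\tau=k\mu$ to the components of $g=\chi_0(s)\chi_1(x)\chi_2(\eta/d)U$. Here $\chi_0\in C_c^\infty(-3,3)$ equals $1$ on $[-2,2]$; $\chi_1$ vanishes near $\overline{D_3}$ and equals $1$ outside $D_2$; and $\chi_2$ vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. Let
\[
m(s)=\exp\big(2\tau e^{\lambda(d-s^2)}\big),\qquad I=\int\chi_0(s)^2m(s)\|U(s)\|^2\,ds,\qquad X=\|U\|_{H^1((-3,3)\times D_2)}.
\]
If $k\ge e^{9\lambda}/(\lambda\eps)$, then $e^{2\tau\Phi}\eta^{-2}$ is an increasing function of $\eta$ for $\eta\ge d$. By \eqref{nc2}, the left-hand side of \eqref{carl} is then at least $\frac12k^2\eps^2d^{-4}I-e^{C\tau}X^2$.

On the right-hand side there are three contributions.
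\begin{itemize}
\item The derivatives of $\chi_2(\eta/d)$ are supported where $e^{2\tau\Phi}\le m(s)$. By \eqref{nc1} they contribute at most $Cd^{-4}I$, which is absorbed if $k$ is large.
\item The derivatives of $\chi_1$ contribute at most $e^{C\tau}X^2$.
\item The derivatives of $\chi_0$ are supported where $\Phi\le e^{-3\lambda}$. They contribute at most $\exp(2\tau e^{-3\lambda}+C\mu)\|\vp\|^2$, with $C$ independent of $k$.
\end{itemize}
Since $I\ge c\exp(2\tau e^{-\lambda})\|\vp\|^2$, the last term is also absorbed for a large $k$ independent of $\mu$. We obtain $\|\vp\|\le e^{C\mu}X$.

Finally, we use the interior H\"older stability of the Cauchy problem for the Laplacian \cite{LR,ARRV}. There exist $C$ and $\vartheta\in(0,1)$ such that any harmonic $U$ with $U(0)=0$ satisfies
\[
X\le C\,\|U\|_{H^1((-4,4)\times D_1)}^{1-\vartheta}\,\|U_s(0)\|_{L^2(D_1)}^{\vartheta}.
\]
Hence $\|\vp\|\le e^{C\mu}\|\vp\|^{1-\vartheta}\|\Delta\vp\|_{L^2(D_1)}^\vartheta$, which is the desired estimate.
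\end{proof}

\begin{lemma}\label{L-low}
For each integer $m\ge0$ there exists $C_1$ such that, for any $\mu\ge1$ and $u_0\in H$, there is $\theta\in C_c^\infty(D_0)^N$ with
\[
\Pi_\mu(u_0+P\Delta\theta)=0,\qquad\|\theta\|_{C^m}\le e^{C_1\mu}\|u_0\|.
\]
\end{lemma}

\begin{proof}
Take a ball $D_1\Subset D_0$ and a nonnegative $\chi\in C_c^\infty(D_0)$ equal to $1$ on $D_1$. The operator $\mathcal G\vp=\Pi_\mu P\Delta(\chi\Delta\vp)$ on $H_\mu$ satisfies $(\mathcal G\vp,\vp)=\int\chi|\Delta\vp|^2\ge e^{-2C\mu}\|\vp\|^2$. It suffices to set $\theta=-\chi\Delta\mathcal G^{-1}\Pi_\mu u_0$ and use \eqref{bern}.
\end{proof}

\section{The local case: Theorems \ref{T-local} and \ref{T-sharp}}\label{S3}

All constants in this section are independent of $\ka$.

\subsection{Forces generated by the convective term}

Up to a change of pressure, a scalar control produces any force in
\[
\cF=\{\,ve+\nabla p:\ v,p\in C_c^\infty(D)\,\}.
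\]
We write $F\equiv G$ if $F-G\in\cF$. Notice that $F\in C_c^\infty(D)^N$ belongs to $\cF$ as soon as its first $N-1$ components are of the form $\nabla'p$ with $p\in C_c^\infty(D)$. We also set
\[
\Lambda\psi=\nabla\partial_N\psi-(\Delta\psi)e=(\nabla'\partial_N\psi,-\Delta'\psi),
\]
\[
n(Z)=(Z\cdot\nabla)LZ,\qquad q(Z,W)=(Z\cdot\nabla)LW+(W\cdot\nabla)LZ.
\]
If $\psi\in C_c^\infty(D)$, then $\Lambda\psi\in\cF\cap\cV(D)$. We call $\gamma\in C_c^\infty(D)$ \emph{axial} if it depends only on $x_N$ and $|x'-\bar x'|$, for some $\bar x'\in\R^{N-1}$.

\begin{lemma}\label{L-axial}
If $\gamma$ is axial, then $n(\Lambda\gamma)=ve+\nabla p\in\cF$, with $v$ bounded uniformly in $\ka\in[0,1]$.
\end{lemma}

\begin{proof}
The field $F=n(\Lambda\gamma)$ is equivariant under the rotations and reflections that fix each point of the axis $\{x'=\bar x'\}$. Hence, off the axis, $(F_1,\dots,F_{N-1})=b(|x'-\bar x'|,x_N)(x'-\bar x')$ for some scalar $b$. It follows that $\partial_iF_j=\partial_jF_i$ for $i,j<N$, and that $F_1$ is odd in $x_1-\bar x_1$. So $p=\int_{-\infty}^{x_1}F_1$ belongs to $C_c^\infty(D)$ and $\nabla'p=(F_1,\dots,F_{N-1})$. The function $v=F_N-\partial_Np$ is affine in $\ka$.
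\end{proof}

\begin{lemma}\label{L-alg}
There exist axial functions $\gamma_1,\dots,\gamma_J$, an integer $m$ and a constant $C$ with the following property. For any $\ka\in[0,1]$ and $\theta\in C_c^\infty(D_0)^N$, there are $\psi_1,\dots,\psi_J,v,p\in C_c^\infty(D_0)$ such that
\[
\Delta\theta+\sum_{j=1}^Jq(\Lambda\gamma_j,\Lambda\psi_j)=ve+\nabla p,\qquad\|v\|_\infty+\sum_{j=1}^J\|\psi_j\|_{C^6}\le C\|\theta\|_{C^m}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that each of the fields
\begin{equation}\label{shears}
x_Ne_i,\quad x_N^3e_i,\quad x_ie,\quad x_i^2e,\quad x_i^3e\qquad(i<N)
\end{equation}
coincides in $D_0$ with a finite linear combination of fields $\Lambda\gamma$ with $\gamma$ axial.

Let $p_0$ be one of the polynomials $|x'|^2x_N^2$, $|x'|^2x_N^4$, $|x'|^8$. For $\bar x=(\bar x',0)$ with $|\bar x|<r_0/8$, multiply $p_0(x-\bar x)$ by a smooth function of $|x-\bar x|$ equal to $1$ on $[0,r_0/2]$ and to $0$ beyond $3r_0/4$. This gives an axial function which agrees with $p_0(x-\bar x)$ in $D_0$. The span of these translates of $p_0$ is finite-dimensional, hence closed, so it contains all the $x'$-derivatives of $p_0$. Now
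\[
\partial_i\Lambda(|x'|^2x_N^k)=2kx_N^{k-1}e_i,\qquad\Lambda(|x'|^8)=-8(N+5)|x'|^6e.
\]
The derivatives of $|x'|^6$ span all polynomials in $x'$ of degree at most $3$. Indeed, this is clear for $N=2$; for $N=3$, write $|x'|^6=\zeta^3\bar\zeta^3$ with $\zeta=x_1+\mathrm ix_2$ and differentiate in $\zeta$ and $\bar\zeta$. This proves the claim.

If $W$ is supported in $D_0$, then $q(Z,W)$ depends only on the restriction of $Z$ to $D_0$, and does so linearly. We may therefore work with the fields \eqref{shears} in place of the $\Lambda\gamma_j$.

\emph{Step 2.} Let $\psi\in C_c^\infty(D_0)$, $i<N$, and let $g$ be a polynomial in one variable.

For $Z=g(x_N)e_i$, the first $N-1$ components of $(Z\cdot\nabla)L\Lambda\psi$ are $\nabla'(g\,\partial_i\partial_NL\psi)$, while $(\Lambda\psi\cdot\nabla)LZ=-(Lg)'(x_N)\,\Delta'\psi\,e_i$. Hence
\begin{equation}\label{idA}
q(g(x_N)e_i,\Lambda\psi)\equiv-(Lg)'(x_N)\,\Delta'\psi\,e_i .
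\end{equation}
For $Z=g(x_i)e$, the first $N-1$ components of $(Z\cdot\nabla)L\Lambda\psi$ are $g\,\nabla'\partial_N^2L\psi$, while $(\Lambda\psi\cdot\nabla)LZ$ is parallel to $e$. Hence
\begin{equation}\label{idB}
q(g(x_i)e,\Lambda\psi)\equiv-g'(x_i)\,\partial_N^2L\psi\,e_i .
\end{equation}
We have $(Lg)'=1-\ka$ for $g=x_N$ and $(Lg)'=3(1-\ka)x_N^2-6\ka$ for $g=x_N^3$. So \eqref{idA} gives
\[
\Delta'\psi\,e_i\equiv\tfrac16q(x_N^3e_i,\Lambda\psi)-q\big(x_Ne_i,\Lambda(\psi+\tfrac12x_N^2\psi)\big).
\]
Next, put $\tilde\psi=\psi+\Delta\psi$. Then
\[
\psi=L\psi+\ka\tilde\psi,\qquad\ka\tilde\psi=-\tfrac12\big(x_i^2L\tilde\psi-2x_iL(x_i\tilde\psi)+L(x_i^2\tilde\psi)\big).
\]
Applying $\partial_N^2$ and using \eqref{idB}, we get
\[
\partial_N^2\psi\,e_i\equiv-q\big(x_ie,\Lambda(\psi-\tfrac12x_i^2\tilde\psi)\big)-\tfrac12q\big(x_i^2e,\Lambda(x_i\tilde\psi)\big)+\tfrac16q(x_i^3e,\Lambda\tilde\psi).
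\]
We add the two formulas for $\psi=\theta_i$, sum over $i<N$, and note that $\Delta\theta_N\,e\equiv0$. This gives the identity in the statement. The functions $\psi_j$, $p$ and $v$ are obtained from $\theta$ by linear differential operators whose coefficients are polynomials in $x$ and $\ka$, which gives the estimate.
\end{proof}

\subsection{Proofs of the theorems}

\begin{lemma}\label{L-step}
There exist $M,\mu_*\ge1$ with the following property. If $\ka\in(0,1]$, $\mu\ge\mu_*$ and $\|u_0\|\le e^{-M\mu}$, there is a scalar control on $(0,M/\mu)$ such that the solution to \eqref{U} satisfies
\[
\|u(M/\mu)\|\le e^{-\mu}\|u_0\|,\qquad\|v\|_\infty\le e^{M\mu}\|u_0\|^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $m$ be as in Lemma~\ref{L-alg}, let $\theta$ and $C_1$ be given by Lemma~\ref{L-low}, and put $E=e^{C_1\mu}$. By \eqref{bern}, we can take $C_1\ge1$ so large that
\begin{equation}\label{E}
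\|A\vp\|+\|\nabla\vp\|_\infty\le E\|\vp\|\qquad\forall\vp\in H_\mu .
\end{equation}
We set $M=9C_1$ and $\delta=\|u_0\|$. We may assume $\delta>0$; by hypothesis, $\delta\le E^{-8}$. Below, $C$ is independent of $\ka$, $\mu$ and $u_0$.

\emph{Step 1: the control.} Let $Z_j=\Lambda\gamma_j$, $W_j=\Lambda\psi_j$ and $q_j=q(Z_j,W_j)$ be given by Lemma~\ref{L-alg}, so that $\|\psi_j\|_{C^6}\le CE\delta$. Fix $\chi_1,\dots,\chi_J\in C_c^\infty(0,1)$ with disjoint supports and $\int\chi_j^2=1$. Define
\[
a=E^2\delta^{1/2},\qquad s=E^{-4},\qquad c_j(t)=s^{-1/2}\chi_j(t/s),\qquad\zeta=\sum_jc_j(t)\,L\big(aZ_j+a^{-1}W_j\big).
\]
Then $\int_0^sc_j^2=1$ and $K\zeta=\sum_jc_j(aZ_j+a^{-1}W_j)$. Therefore
\[
(K\zeta\cdot\nabla)\zeta=\sum_jc_j^2\big(a^2n(Z_j)+q_j+a^{-2}n(W_j)\big).
\]
On $(0,s)$ we apply the force
\[
F=\zeta_t-\Delta\zeta+a^2\sum_jc_j^2\,n(Z_j)+c_1^2\Big(\Delta\theta+\sum_jq_j\Big).
\]
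The field $\zeta_t-\Delta\zeta$ is in the range of $\Lambda$. By Lemmas \ref{L-axial} and \ref{L-alg}, we thus have $PF=P(ve)$ with $v$ supported in $D$. Since $a^{-1}E\delta\le a$,
\begin{equation}\label{vb}
\|v\|_\infty\le C\big(s^{-3/2}a+s^{-1}a^2+s^{-1}E\delta\big)\le CE^8\delta^{1/2}.
\end{equation}

\emph{Step 2: the state at time $s$.} The function $w=u-\zeta$ satisfies $w(0)=u_0$, $w(s)=u(s)$ and
\[
w_t+Aw+B(Kw+K\zeta,w)+B(Kw,\zeta)=h,
\]
where
\[
h=P\Big[c_1^2\Big(\Delta\theta+\sum_jq_j\Big)-\sum_jc_j^2\big(q_j+a^{-2}n(W_j)\big)\Big].
\]
We have $\|\Delta\theta\|+\|q_j\|\le CE\delta$ and $a^{-2}\|n(W_j)\|\le CE^{-2}\delta$. Hence
\[
\int_0^s\|h\|\,dt\le CE\delta,\qquad\Big\|\int_0^sh\,dt-P\Delta\theta\Big\|\le CE^{-2}\delta .
\]
Moreover,
\[
\int_0^s\big(\|\nabla\zeta\|_\infty+\|\zeta\|+\|K\zeta\|\big)\,dt\le Cs^{1/2}a=C\delta^{1/2}.
\]
The energy identity gives $\frac12\frac d{dt}\|w\|^2\le C\|\nabla\zeta\|_\infty\|w\|^2+\|h\|\,\|w\|$, so $\|w\|\le CE\delta$ on $[0,s]$. Testing the equation with unit vectors of $H_\mu$ and using \eqref{E}, we find
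\begin{align*}
\Big\|\Pi_\mu\Big(u(s)-u_0-\int_0^sh\,dt\Big)\Big\|&\le CE\int_0^s\|w\|\big(1+\|w\|+\|\zeta\|+\|K\zeta\|\big)\,dt\\
&\le CE^2\delta\,(s+\delta^{1/2})\le CE^{-2}\delta .
\end{align*}
By the choice of $\theta$, it follows that $\|\Pi_\mu u(s)\|\le CE^{-2}\delta$. Recall also that $\|u(s)\|\le CE\delta$.

\emph{Step 3: free decay.} Take $v=0$ for $t>s$. Then $\|u(t)\|\le CE\delta e^{-\lambda_1(t-s)}$ and $\|\Pi_\mu B(Ku,u)\|\le CE\|u\|^2$. Duhamel's formula gives
\[
\|\Pi_\mu u(t)\|\le CE^{-2}\delta+CE^3\delta^2\le C_2E^{-2}\delta=:\ell\qquad\forall t\ge s.
\]
Consequently $\frac12\frac d{dt}\|u\|^2=-\|\nabla u\|^2\le-\mu^2(\|u\|^2-\ell^2)$, and
\[
\|u(t)\|\le e^{-\mu^2(t-s)}\|u(s)\|+\ell .
\]
Since $s\le1/\mu$, we have $M/\mu-s\ge3C_1/\mu$, and so $\|u(M/\mu)\|\le CE^{-2}\delta$. Together with \eqref{vb}, this proves the lemma for $\mu_*$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-local}]
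Set
\[
\mu_0=\max\Big\{\mu_*,\frac{M(2M+1)}T\Big\},\qquad\mu_k=\mu_0\Big(1+\frac1{2M}\Big)^k,\qquad t_k=\sum_{i<k}\frac M{\mu_i}.
\]
Then $t_k\uparrow t_\infty\le T$ and $\sum_{i<k}\mu_i=2M(\mu_k-\mu_0)$. Assume that $\|u_0\|\le e^{-M\mu_0}$. We apply Lemma~\ref{L-step} on $(t_k,t_{k+1})$ with $\mu=\mu_k$. This is possible because, by induction,
\[
\|u(t_k)\|\le e^{-2M(\mu_k-\mu_0)}\|u_0\|\le e^{-M\mu_k}.
\]
On $(t_k,t_{k+1})$ the control is bounded by $e^{M\mu_k}\|u(t_k)\|^{1/2}\le e^{M\mu_0}\|u_0\|^{1/2}$. We extend it by zero after $t_\infty$. The solution is continuous in $H$, so it vanishes at $t_\infty$ and remains zero.

We have proved, for some $C_0$ and all $\ka\in(0,1]$:
\begin{equation}\label{locU}
\begin{gathered}
\text{if }\|u_0\|\le e^{-C_0(1+1/T)},\text{ there is a null control for \eqref{U}}\\
\text{with }\|v\|_\infty\le e^{C_0(1+1/T)}\|u_0\|^{1/2}.
\end{gathered}
\end{equation}
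The theorem follows from \eqref{scal}, since $(1+\alpha^2)^{1/2}\le1+\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-sharp}]
Put the origin at the center of the ball. The Dirichlet Laplacian has eigenfunctions $g(|x|)x_i$, $i=1,2,3$, with a common eigenvalue $\lambda$. The field $\vp=g(|x|)\,e\times x$, normalized in $L^2$, satisfies $\nabla\cdot\vp=0$, $A\vp=\lambda\vp$ and $\vp\cdot e=0$. For any scalar control, we therefore have
\[
\frac d{dt}\big(e^{\lambda t}(u,\vp)\big)=e^{\lambda t}\big((Ku\cdot\nabla)\vp,u\big).
\]
If $u_0=\delta\vp$ and $u(T)=0$, then $\delta\le C\sup_t\|u(t)\|^2\le C(\delta^2+\|v\|_{L^2}^2)$, with $C$ independent of $\ka$. For $\delta\le1/(2C)$ this gives $\|v\|_{L^2}^2\ge\delta/(2C)$. We conclude by \eqref{scal}.
\end{proof}

\section{The global case: Theorems \ref{T-global}, \ref{T-approx} and \ref{T-conv}}\label{S4}

In Sections \ref{S-reach} and \ref{S-uc}, $\ka\in(0,1]$ is fixed and the constants may depend on it.

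\subsection{Directions reachable in small time}\label{S-reach}

Let $\cR_\tau(u_0)$ be the closure in $H$ of the set of states reached from $u_0$, at some time $t\in[0,\tau]$, with a bounded scalar control. By Proposition~\ref{P-wp}\,a),
\[
u_1\in\cR_\tau(u_0)\ \Longrightarrow\ \cR_\sigma(u_1)\subset\cR_{\tau+\sigma}(u_0).
\]
We write $u_0\lto u_1$ if $u_1\in\cR_\tau(u_0)$ for all $\tau>0$. This relation is transitive, so
\[
\cJ=\{\,h\in H:\ u_0\lto u_0+ch\ \text{ for all }u_0\in H\text{ and }c\in\R\,\}
\]
is a closed subspace of $H$. Our goal is to show that $\cJ=H$.

Weak convergence is enough to establish the relation:
\begin{equation}\label{weak}
u_n\in\cR_{\tau_n}(u_0),\quad\tau_n\to0,\quad u_n\rightharpoonup u_1\quad\Longrightarrow\quad u_0\lto u_1 .
\end{equation}
Indeed, for $t>0$ and large $n$, we have $S(t)u_n\in\cR_{2t}(u_0)$. Proposition~\ref{P-wp}\,b) gives $S(t)u_1\in\cR_{2t}(u_0)$, and we let $t\to0$.

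\begin{lemma}\label{L-J}
\begin{itemize}
\item[a)] $P\cF\subset\cJ$.
\item[b)] If $h\in\cJ$ and $u$ solves \eqref{U} with the constant force $f=h$, then $u(t)\in\cR_{2t}(u_0)$ for all $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $v\in C_c^\infty(D)$ and use the control $v/s$ on $(0,s)$. The solution is bounded in $H$ uniformly in $s$, and $(u(s)-u_0-ve,\vp)=O(s)$ for each $\vp\in\cV(\Om)$. By \eqref{weak}, $u_0\lto u_0+P(ve)$.

b) Let $\sigma=t/n$ and define $u_{k+1}=S(\sigma)(u_k+\sigma h)$ for $0\le k<n$. These states are bounded by $\|u_0\|+t\|h\|$, and $u_n\in\cR_{2t}(u_0)$. Consider
\[
r(\tau)=u(k\sigma+\tau)-S(\tau)\big(u(k\sigma)+\sigma h\big),\qquad0\le\tau\le\sigma .
\]
By Proposition~\ref{P-wp}\,a), $\|r\|\le C\sigma$. Duhamel's formula, \eqref{Bk} and the bound $\|e^{-\tau A}\|_{\mathcal L(V';H)}\le\tau^{-1/2}$ then give
\[
r(\sigma)=\int_0^\sigma e^{-\tau A}h\,d\tau-\sigma e^{-\sigma A}h+O(\sigma^{3/2})=o(\sigma)\quad\text{in }H,
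\]
uniformly in $k$. Hence $\|u((k+1)\sigma)-u_{k+1}\|\le e^{C\sigma}\|u(k\sigma)-u_k\|+o(\sigma)$. It follows that $u_n\to u(t)$ as $n\to\infty$.
\end{proof}

Let $Y\in\cV(D)$. The field $Z=KY$ is smooth in $\overline\Om$, divergence-free and zero on $\Gamma$. Let $\cT_Y$ be the closure in $H$ of the operator
\[
w\in\cV(\Om)\ \longmapsto\ B(Z,w)+B(Kw,Y).
\]
We claim that $\cT_Y$ generates a strongly continuous group, and that $\cV(\Om)$ is a core for its adjoint.

The flow $X_\sigma$ of $Z$ consists of volume-preserving diffeomorphisms of $\overline\Om$. The maps $w\mapsto(DX_\sigma\,w)\circ X_\sigma^{-1}$ preserve $\cV(\Om)$ and extend to a strongly continuous group on $H$. Being dense and invariant, $\cV(\Om)$ is a core for its generator, which acts there as $w\mapsto(w\cdot\nabla)Z-(Z\cdot\nabla)w$. This differs from $-B(Z,\cdot)$ by a bounded operator. So the closure of $B(Z,\cdot)$ generates a group and, being skew-symmetric, is skew-adjoint. Since $\cT_Y$ is a bounded perturbation of it, the claim follows.

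We call $Y\in\cV(D)$ \emph{admissible} if $Y$, $\Delta Y$ and $B(KY,Y)$ belong to $\cJ$.

\begin{lemma}\label{L-inv}
If $Y$ is admissible, then $e^{\sigma\cT_Y}\cJ\subset\cJ$ for all $\sigma\in\R$. In particular, $\cT_YW\in\cJ$ for all $W\in\cJ\cap\cV(\Om)$.
\end{lemma}

\begin{proof}
Let $u_0\in H$ and $s>0$. Let $u$ solve \eqref{U} with initial value $u_0+Y/s$ and constant force
\[
h=s^{-2}B(KY,Y)+s^{-1}AY\in\cJ .
\]
Set $w_s(\sigma)=u(s\sigma)-Y/s$ for $\sigma\in[0,1]$. Since $Y\in\cJ$, Lemma~\ref{L-J}\,b) shows that $w_s(1)\in\cR_{3s}(u_0)$. Moreover,
\[
\partial_\sigma w_s+B(KY,w_s)+B(Kw_s,Y)+s\big(Aw_s+B(Kw_s,w_s)\big)=0,\qquad w_s(0)=u_0 .
\]
The energy identity gives $\|w_s(\sigma)\|\le e^{C\|\nabla Y\|_\infty}\|u_0\|$. Therefore, for $\vp\in\cV(\Om)$,
\[
(w_s(\sigma),\vp)=(u_0,\vp)-\int_0^\sigma(w_s,\cT_Y^*\vp)+O(s).
\]
By Ascoli's theorem, along a sequence $s\to0$, $w_s(\sigma)$ converges weakly for every $\sigma$ to a weakly continuous function $w$. The limit satisfies the last identity without the remainder, for all $\vp\in\cV(\Om)$ and hence for all $\vp\in D(\cT_Y^*)$. The only such function is $w(\sigma)=e^{-\sigma\cT_Y}u_0$; see \cite{Ball}. By \eqref{weak}, $u_0\lto e^{-\cT_Y}u_0$.

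Multiples of $Y$ are admissible too, so $u_0\lto e^{\sigma\cT_Y}u_0$ for all $\sigma\in\R$ and all $u_0\in H$. If $h\in\cJ$ and $c\in\R$, we deduce that
\[
u_0\ \lto\ e^{-\sigma\cT_Y}u_0\ \lto\ e^{-\sigma\cT_Y}u_0+ch\ \lto\ u_0+c\,e^{\sigma\cT_Y}h .
\]
This proves the first assertion. The second follows by differentiating at $\sigma=0$.
\end{proof}

\subsection{A unique continuation argument}\label{S-uc}

Let $\cN$ be the orthogonal complement of $\cJ$ in $H$. We will use several times that distribution solutions of elliptic equations with constant coefficients, such as $Lg=0$ and $\Delta Lg=0$, are real-analytic. This is where $\ka>0$ matters.

\begin{lemma}\label{L-const}
Every $\vp\in\cN$ is constant in $D$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\vp$ is a rigid motion in $D$.} By Lemma~\ref{L-J}\,a), $\vp\cdot e=0$ in $D$. If $\gamma$ is axial, then $Y=L\Lambda\gamma$ is admissible, by Lemmas \ref{L-axial} and \ref{L-J}\,a). For $\psi\in C_c^\infty(D)$ we have $L\Lambda\psi\in\cJ\cap\cV(\Om)$, and Lemma~\ref{L-inv} gives
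\[
\big(q(\Lambda\gamma,\Lambda\psi),\vp\big)=\big(\cT_YL\Lambda\psi,\vp\big)=0 .
\]
Functions that are radial about a point are axial. By mollification and Riemann sums, their linear combinations approximate any element of $C_c^\infty(D)$ in every $C^k$ norm. Hence the identity holds for all $\gamma,\psi\in C_c^\infty(D)$, and by bilinearity for complex-valued ones.

Take $\psi=\chi e^{\mathrm ik\xi\cdot x}$ and $\gamma=\bar\psi$, with $\chi\in C_c^\infty(D)$ real, $\xi\in\R^N$ and $k\in\R$. The exponentials cancel, and $q(\Lambda\gamma,\Lambda\psi)$ is a polynomial in $k$ of the form
\[
2\ka|\xi|^2k^6\,(b\cdot\nabla\chi^2)\,b+O(k^5),\qquad b=(\xi_N\xi',-|\xi'|^2).
\]
Indeed, $q(\overline W,W)_j=\sum_i\partial_i(\overline W_iLW_j+W_iL\overline W_j)$ for divergence-free $W$. Thus $\int(b\cdot\nabla\chi^2)(b\cdot\vp)=0$. Every test function is a difference of two squares of test functions, so $b\cdot\nabla(b\cdot\vp)=0$ in $D$. As $\xi$ varies, the vectors $b$ cover an open subset of $\R^N$. Hence the symmetric part of $\nabla\vp$ vanishes, and $\vp$ is a rigid motion in $D$.

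Since $\vp\cdot e=0$, the lemma is proved if $N=2$. If $N=3$, we have $\vp=c+\varpi\,e\times x$ in $D$, with $c\in\R^3$ and $\varpi\in\R$. As this holds for all $\vp\in\cN$,
\begin{equation}\label{mom}
g\in C_c^\infty(D)^3,\quad\int g=0,\quad\int g\cdot(e\times x)=0\quad\Longrightarrow\quad Pg\in\cJ .
\end{equation}

\emph{Step 2: there is no rotation.} Let $N=3$ and suppose that $\varpi\ne0$. Take $\chi\in C_c^\infty(D)$ with $\int\chi=1$ and set
\[
Z=(0,\partial_2\partial_3\chi,-\partial_2^2\chi)\in\cV(D),\qquad Y=LZ .
\]
The fields $Y$ and $\Delta Y$ are orthogonal to all affine fields. The field $(Z\cdot\nabla)Y$ has zero mean and, by the symmetry of $L$,
\[
\int(Z\cdot\nabla)Y\cdot(e\times x)=-\int LZ\cdot(e\times Z)=0 .
\]
So $Y$ is admissible, by \eqref{mom}. Let $W\in\cV(D)$ be orthogonal to $e\times x$. Then $W\in\cJ$, and Lemma~\ref{L-inv} yields
\[
0=(\cT_YW,\vp)=-\varpi\int\big(W\cdot(e\times Z)+Y\cdot(e\times KW)\big)=-\varpi\,(W,G),
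\]
where $G=e\times Z-KP(e\times Y)$. Consequently, for some constant $c_0$, the field $G-c_0\,e\times x$ is orthogonal to $\cV(D)$. Thus $\curl G$ is constant in $D$.

By the definition of $K$, $LG$ is a gradient. Hence $L\curl G=0$ in $\Om$, and $\curl G$ is constant in $\Om$ by analyticity. Since $G=0$ on $\Gamma$, we have $\int_\Om\curl G=0$, so $\curl G=0$.

The field $\nabla(x_1x_2x_3)$ is the curl of a polynomial field, so it must be orthogonal to $G$. However, $\nabla\cdot G=-e\cdot\curl Z=-\partial_1\partial_2\partial_3\chi$, and therefore
\[
\int_\Om G\cdot\nabla(x_1x_2x_3)=\int x_1x_2x_3\,\partial_1\partial_2\partial_3\chi=-1 .
\]
This contradiction shows that $\varpi=0$.
\end{proof}

The next lemma is the analog for the filter of the first part of \cite[Lemma 2.2]{LLWZ}, which concerns harmonic potentials. For $N=2$, $\curl$ is the scalar curl.

\begin{lemma}\label{L-trans}
Let $x_0\in\Om\setminus\overline{D_0}$ and $\nu\in\R^N\setminus\{0\}$. There exists $Y\in\cV(D_0)$ such that $(KY)(x_0)\cdot\nu\ne0$. Moreover, $KY$ is analytic near $x_0$.
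\end{lemma}

\begin{proof}
Since $K$ is bounded from $H$ into $C^0(\overline\Om)^N$, there is $G\in H$ with $(KW)(x_0)\cdot\nu=(W,G)$ for all $W\in H$. Taking $W=LF$ with $F\in\cV(\Om)$, we see that
\[
L\curl G=\curl(\nu\delta_{x_0})\quad\text{in }\mathcal D'(\Om).
\]
If $G$ were orthogonal to $\cV(D_0)$, then $\curl G$ would vanish in $D_0$ and, by analyticity, in the connected set $\Om\setminus\{x_0\}$. It would thus be a finite sum of derivatives of $\delta_{x_0}$. Taking Fourier transforms, a nonzero polynomial of degree one would be divisible by $1-\ka+\ka|\xi|^2$, which is impossible.

Finally, $Z=KY$ solves $LZ+\nabla\pi=Y$ with $\pi$ harmonic. Hence $\Delta LZ=0$ near $x_0$.
\end{proof}

We will apply Holmgren's theorem in the following form; see \cite[Section 21]{Treves} and, for scalar equations, \cite[Theorem 8.6.5]{Hor}. \emph{Consider a square first-order linear system with analytic coefficients, and an analytic hypersurface which is non-characteristic at a point. A distribution solution that vanishes on one side of the hypersurface vanishes near that point.}

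\begin{propo}\label{P-J}
For every $\ka\in(0,1]$ one has $\cJ=H$. In other words, $u_0\lto u_1$ for all $u_0,u_1\in H$.
\end{propo}

\begin{proof}
By Lemma~\ref{L-const}, $Pg\in\cJ$ whenever $g\in C_c^\infty(D)^N$ has zero mean. Hence every $Y\in\cV(D)$ is admissible. By Lemma~\ref{L-inv}, $\cN$ is invariant under all the groups $e^{\sigma\cT_Y^*}$.

Let $O$ be the largest open subset of $\Om$ in which $\nabla\vp=0$ for all $\vp\in\cN$. It contains $D$. A constant field in $H$ is zero, so it suffices to prove that $O=\Om$.

Suppose that $O\ne\Om$. Since $\Om$ is connected, $O$ has a boundary point in $\Om$. Take the largest ball $B_0\subset O$ centered at a point of $O$ close enough to it. Then $\partial B_0$ contains a point $x_0\in\Om\setminus O$. Let $\nu$ be the normal to $\partial B_0$ at $x_0$, let $Y$ be given by Lemma~\ref{L-trans}, and put $Z=KY$.

Let $\vp\in\cN$ and $\phi(\sigma)=e^{\sigma\cT_Y^*}\vp\in\cN$. For $W\in\cV(\Om)$,
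\[
\frac d{d\sigma}(\phi,W)=\big(\phi,(Z\cdot\nabla)W\big)+\big(\phi,(KW\cdot\nabla)Y\big).
\]
The last term, which is the nonlocal one, vanishes: $\phi(\sigma)$ is constant in $D$ and $(KW\cdot\nabla)Y$ has zero mean. Therefore the distribution $r=-\phi_\sigma-(Z\cdot\nabla)\phi$ has zero curl in $\R\times\Om$. Rotate the coordinates so that $\nu$ is the first basis vector. Using $\nabla\cdot\phi=0$, we obtain
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\phi_\sigma+(Z\cdot\nabla)\phi+r=0,\\[1mm]
\nabla\cdot r+\sum_{i,j}\partial_iZ_j\,\partial_j\phi_i=0,\\[1mm]
\partial_1r_k-\partial_kr_1=0,\qquad2\le k\le N.
\end{array}\right.
\end{equation}
This is a first-order system of $2N$ equations for $(\phi,r)$, with coefficients analytic near $x_0$. The matrix multiplying $\partial_1(\phi,r)$ is block triangular, with determinant $Z_1^N$, and $Z_1(x_0)\ne0$. So $\R\times\partial B_0$ is non-characteristic at $(0,x_0)$.

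In $\R\times B_0$ we have $\phi=c(\sigma)$ for some continuous function $c$, and $r=-c'(\sigma)$. The pair $(\phi-c,r+c')$ also solves \eqref{sys}, and it vanishes in $\R\times B_0$. By Holmgren's theorem it vanishes near $(0,x_0)$. As $\phi$ is continuous with values in $H$, we conclude that $\vp=\phi(0)$ is constant near $x_0$.

Thus $\cN$ is the union of the closed subspaces $\{\vp\in\cN:\nabla\vp=0\text{ in }\Om\cap B(x_0,1/k)\}$, $k\ge1$. By Baire's theorem, one of them is $\cN$. This means that $x_0\in O$, a contradiction.
\end{proof}

\subsection{Proofs of the theorems}\label{S-end}

\begin{proof}[Proof of Theorem \ref{T-approx}]
We work with \eqref{U}, and denote the rescaled target by $u_1$. By Proposition~\ref{P-J}, we can bring $u_0$ as close to zero as we like in a time at most $T/4$. By \eqref{locU}, we can then reach zero by time $T/2$. Again by Proposition~\ref{P-J}, a bounded scalar control leads from $0$ to any given neighborhood of $u_1$ in some time $\tau\le T/2$. We remain at rest until $T-\tau$ and then apply this control.
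\end{proof}

To treat the endpoint $\ka=0$ we use the following result. It is contained in \cite[Theorem 1.4 and Remark 1.3]{LLWZ}; see also \cite[Theorem 1.5]{HLZZ} and, for $N=3$, \cite[Theorem 2]{HLZ}.

\begin{thmA}
For any $y_0\in V$ and $T,\eps>0$, there exist $v\in C_c^\infty(\om\times(0,T))$ and a solution
\[
y\in C^0([0,T];V)\cap L^2(0,T;H^2(\Om)^N)\cap H^1(0,T;L^2(\Om)^N)
\]
to \eqref{NS} such that $\|y(T)\|<\eps$.
\end{thmA}

\begin{proof}[Proof of Theorem \ref{T-global}]
Let $\rho=e^{-C_0(1+4/T)}$ be the radius in \eqref{locU} for the time $T/4$. We claim that there is $C'$ such that, for all $\ka\in(0,1]$ and $\|u_0\|\le R$, system \eqref{U} has a scalar null control on $(0,T)$ with $\|v\|_\infty\le C'$.

If not, there are $\ka_n\in(0,1]$ and $u_{0,n}$ with $\|u_{0,n}\|\le R$ for which no null control satisfies $\|v\|_\infty\le n$. First let these systems evolve freely. By the energy identity, there are times $t_n\in(0,T/4)$ at which the states $u_{1,n}$ satisfy $\|\nabla u_{1,n}\|^2\le2R^2/T$. Along a subsequence, $\ka_n\to\ka\in[0,1]$ and $u_{1,n}\to u_*$ strongly in $H$, with $u_*\in V$.

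There exist $\tau\le T/2$, a bounded scalar control $\bar v$, and a solution $\bar u$ to \eqref{U} with parameter $\ka$ and initial value $u_*$, such that
\[
\bar u\in L^2(0,\tau;L^\infty(\Om)^N),\qquad\|\bar u(\tau)\|<\rho .
\]
If $\ka>0$, this follows from Propositions \ref{P-J} and \ref{P-wp}\,c). If $\ka=0$, it follows from Theorem A.

Let $u_n$ be the solution with parameter $\ka_n$, initial value $u_{1,n}$ and control $\bar v$. The difference $r_n=u_n-\bar u$ satisfies
\[
\partial_tr_n+Ar_n+B(K_{\ka_n}u_n,r_n)+B\big(K_{\ka_n}r_n+(K_{\ka_n}-K_\ka)\bar u,\ \bar u\big)=0 .
\]
Testing with $r_n$ gives
\[
\frac d{dt}\|r_n\|^2\le C\|\bar u(t)\|_\infty^2\big(\|r_n\|^2+\|(K_{\ka_n}-K_\ka)\bar u\|^2\big),
\]
with $C$ independent of $n$. By Gronwall's lemma and dominated convergence, $r_n(\tau)\to0$. So $\|u_n(\tau)\|<\rho$ for large $n$, and \eqref{locU} brings this state to zero in time $T/4$. The three stages together take at most the time $T$, and the resulting control is bounded independently of $n$. This contradiction proves the claim.

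If $\|u_0\|\le\rho$, we use \eqref{locU}. If $\rho\le\|u_0\|\le R$, we use the claim and the inequality $C'\le C'\rho^{-1/2}\|u_0\|^{1/2}$. In both cases $\|v\|_\infty\le C\|u_0\|^{1/2}$, with $C$ independent of $\ka$, and \eqref{scal} gives \eqref{cost}.
\end{proof}

If $\alpha$ is restricted to $[\alpha_0,\infty)$ with $\alpha_0>0$, the limit $\ka$ in this proof is positive, and Theorem A is not used.

\begin{proof}[Proof of Theorem \ref{T-conv}]
We argue as in \cite[Theorem 3]{AFS}. The controls are bounded in $L^\infty$, by \eqref{cost}. By \cite[Proposition 1]{AFS}, $y_\alpha$ is bounded in $L^\infty(0,T;H)\cap L^2(0,T;V)$ and $\partial_ty_\alpha$ is bounded in $L^{4/3}(0,T;V')$. Along a subsequence, $v_\alpha\to v$ weakly-$*$, $y_\alpha\to y$ strongly in $L^2(Q)^N$, and $y_\alpha(t)\rightharpoonup y(t)$ in $H$ for each $t$. Since $\|z_\alpha-y_\alpha\|\le\alpha\|\nabla y_\alpha\|$, also $z_\alpha\to y$ in $L^2(Q)^N$. We can therefore pass to the limit in the weak form of \eqref{LA} and in \eqref{null}.
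\end{proof}

\section{Additional comments and questions}\label{S5}

\subsection{Large values of $\alpha$}

With $N$ controls, the bound in \cite[Theorem 1]{AFS} is independent of $\alpha\in(0,\infty)$. Theorem~\ref{T-sharp} shows that no such bound holds in general with one control, even for a fixed small $y_0$. The reason is that the convective term, which has to replace the missing controls, is of order $\alpha^{-2}$. For the same reason, the radius of the ball of initial data in Theorem~\ref{T-local} grows like $\alpha^2$.

\subsection{On the cost of the controls}

The optimality of \eqref{cost} has been proved only for three-dimensional balls. A better bound is to be expected whenever the Stokes system is null controllable with one scalar control. We do not know whether the factor $e^{C_0/T}$ in Theorem~\ref{T-local} is optimal. The compactness argument in Section~\ref{S-end} gives no information on the growth of $C$ with $R$.

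\subsection{Other controllability problems}

We have used the smoothness of $\Gamma$ in the regularity estimates for $A$ and in Theorem A, and we have not considered boundaries of class $C^2$. We have not treated the boundary control problem of \cite[Theorem 2]{AFS} either. Finally, it would be interesting to know whether one scalar control gives exact controllability to the trajectories of \eqref{LA}. Proposition~\ref{P-J} reduces this question to a local one, but the proof of Lemma~\ref{L-step} is specific to the zero trajectory.

\begin{thebibliography}{99}\small

\bibitem{AS} A.~Agrachev and A.~Sarychev, Navier-Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem{ARRV} G.~Alessandrini, L.~Rondi, E.~Rosset and S.~Vessella, The stability for the Cauchy problem for elliptic equations, \emph{Inverse Problems} 25 (2009), 123004.

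\bibitem{AFS} F.~D.~Araruna, E.~Fern\'andez-Cara and D.~A.~Souza, Uniform local null control of the Leray-$\alpha$ model, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 1181--1202. Numbering as in arXiv:2402.06307.

\bibitem{ArFS} R.~K.~C.~Ara\'ujo, E.~Fern\'andez-Cara and D.~A.~Souza, On the uniform controllability for a family of non-viscous and viscous Burgers-$\alpha$ systems, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), 78.

\bibitem{Ball} J.~M.~Ball, Strongly continuous semigroups, weak solutions, and the variation of constants formula, \emph{Proc. Amer. Math. Soc.} 63 (1977), 370--373.

\bibitem{CG} N.~Carre\~no and S.~Guerrero, Local null controllability of the $N$-dimensional Navier-Stokes system with $N-1$ scalar controls in an arbitrary control domain, \emph{J. Math. Fluid Mech.} 15 (2013), 139--153.

\bibitem{CFS} F.~W.~Chaves-Silva, M.~G.~Ferreira-Silva and D.~A.~Souza, Optimal cost for the null controllability of the Stokes system with controls having $n-1$ components and applications, arXiv:2512.04721.

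\bibitem{CSL} F.~W.~Chaves-Silva and G.~Lebeau, Spectral inequality and optimal cost of controllability for the Stokes system, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 1137--1162.

\bibitem{CHOT} A.~Cheskidov, D.~D.~Holm, E.~Olson and E.~S.~Titi, On a Leray-$\alpha$ model of turbulence, \emph{Proc. R. Soc. A} 461 (2005), 629--649.

\bibitem{Coron} J.-M.~Coron, On the controllability of the 2-D incompressible Navier-Stokes equations with the Navier slip boundary conditions, \emph{ESAIM Control Optim. Calc. Var.} 1 (1996), 35--75.

\bibitem{CoGu} J.-M.~Coron and S.~Guerrero, Null controllability of the $N$-dimensional Stokes system with $N-1$ scalar controls, \emph{J. Differential Equations} 246 (2009), 2908--2921.

\bibitem{CoLi} J.-M.~Coron and P.~Lissy, Local null controllability of the three-dimensional Navier-Stokes system with a distributed control having two vanishing components, \emph{Invent. Math.} 198 (2014), 833--880.

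\bibitem{CMS} J.-M.~Coron, F.~Marbach and F.~Sueur, Small-time global exact controllability of the Navier-Stokes equation with Navier slip-with-friction boundary conditions, \emph{J. Eur. Math. Soc.} 22 (2020), 1625--1673.

\bibitem{FGIP} E.~Fern\'andez-Cara, S.~Guerrero, O.~Yu.~Imanuvilov and J.-P.~Puel, Local exact controllability of the Navier-Stokes system, \emph{J. Math. Pures Appl.} 83 (2004), 1501--1542.

\bibitem{FI} A.~V.~Fursikov and O.~Yu.~Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GHM} N.~E.~Glatt-Holtz, D.~P.~Herzog and J.~C.~Mattingly, Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations, \emph{Ann. PDE} 4 (2018), 16.

\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

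\bibitem{HLZZ} F.~Huang, Z.~Liu, P.~Zhang and Y.~Zhuo, Global controllability of the Navier-Stokes equations with a scalar control, arXiv:2612.48905.

\bibitem{HLZ} F.~Huang, Z.~Liu and Y.~Zhuo, Global controllability of the Navier-Stokes equations with no-slip walls, arXiv:2612.21185.

\bibitem{LR} G.~Lebeau and L.~Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{Leray} J.~Leray, Sur le mouvement d'un liquide visqueux emplissant l'espace, \emph{Acta Math.} 63 (1934), 193--248.

\bibitem{LLWZ} J.~Liao, Q.~L\"u, Y.~Wang and P.~Zhang, Small time global controllability of Navier-Stokes equations, arXiv:2612.24492.

\bibitem{LZ} J.-L.~Lions and E.~Zuazua, A generic uniqueness result for the Stokes system and its control theoretical consequences, in \emph{Partial Differential Equations and Applications}, Lecture Notes in Pure and Appl. Math. 177, Dekker, 1996, 221--235.

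\bibitem{Temam} R.~Temam, \emph{Navier-Stokes Equations. Theory and Numerical Analysis}, North-Holland, 1977.

\bibitem{Treves} F.~Treves, \emph{Basic Linear Partial Differential Equations}, Academic Press, 1975.

\end{thebibliography}

\end{document}
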